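# The Memory Cost of a Small Residual in Sketch-based Network-wide Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Principal Component Analysis (PCA) can expose network-wide anomalies because normal traffic lies near a subspace of small dimension $r$. The residual on which the detector works is therefore a small part of the total variance. Existing sliding-window sketches for separate monitors, however, measure their error against the total variance. We ask how much memory is needed to find a subspace whose residual is within a factor $1+\varepsilon$ of the optimum, when the optimum is at least a fraction $\rho$ of the variance. For a window of length $n$, one flow per monitor, no communication before the query, and success probability $2/3$, the worst-case answer is
$$\Theta\left(\frac{r}{\varepsilon^2\rho}\log n+\frac{1}{\varepsilon\rho}\log^2 n\right)$$
bits per monitor. This holds for $r\ge3$, between $2r$ and polynomially many flows, integer volumes whose range is between $n$ and polynomial in $n$, sufficiently small $\varepsilon$ and $\rho$, and $r/(\varepsilon^2\rho)\le n^{0.9}$. The factor $1/\rho$ is absent if data never expire, and also if all flows are seen at one site. We also bound the memory when monitors may communicate at times of their own choosing. Up to a logarithmic factor, communication saves memory only when it is frequent enough for the monitors to forward their raw measurements.

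## 1 INTRODUCTION

A coordinated attack may look harmless on every link that it crosses. To notice it, an operator must compare many flows at once. The subspace method of Lakhina et al. [2] arranges the last $n$ measurements of $m$ flows in a matrix, takes its top $r$ principal components as the normal subspace, and scores an observation by its distance from that subspace.

The study *Sketch-based Network-wide Traffic Anomaly Detection* [1] addresses two practical features of this matrix. Its columns are collected by different monitors, and its rows expire. In the advanced sketch method (ASM) of [1], each monitor keeps a histogram of random projections, from which a Network Operation Center (NOC) computes the subspace. The error bounds are stated in terms of the total variance of the window.

The detector, however, discards most of that variance. If the normal subspace explains 99% of it, an error of 1% is as large as the whole residual. This suggests a question that we have not found in the literature: *can monitors that must forget old traffic keep their error small relative to the residual?*

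Either feature alone is harmless. Without expiry, a random projection of length $O(r/\varepsilon^2)$ gives relative error $\varepsilon$, however small the residual is [3]. At a single site, $O(r\varepsilon^{-2}\log^2n)$ sampled rows do the same over a sliding window [4]. We show that the two features together impose a cost inversely proportional to the residual fraction.

### 1.1 Our Contribution

We assume one flow per monitor, polynomially bounded $m$ and volumes, and success probability $2/3$ per query. The lower bounds also assume $r\ge3$, $m\ge2r$, $\varepsilon\le10^{-4}$, $\rho\le1/20$, $r/\varepsilon^2\le n$, and a volume range of at least $n$.

1) We give an algorithm that uses $O(\frac r{\varepsilon^2\rho}\log n+\frac1{\varepsilon\rho}\log^2n)$ bits per monitor. It estimates the residual of every $r$-dimensional subspace and needs no spectral gap (Theorems 1 and 2).
2) If the monitors are silent until queried and $r/(\varepsilon^2\rho)\le n^{0.9}$, both terms are necessary up to constant factors (Theorems 3 and 4).
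3) Suppose the parties may hold $\kappa$ rounds of unrestricted communication per window, at adaptively chosen times, where $\kappa+1\le n/(100r)$. The memory is still $\Omega(\min\{\frac r{\varepsilon^2\rho}\log n,\frac n{\kappa+1}\})$, which is tight within a factor $O(\log n)$. In particular, relative error with no floor on the residual costs silent monitors $\Omega(n)$ bits.

### 1.2 Related work

The earlier guarantees that we know for separate monitors over a sliding window are additive [1], [9]. The standard conversion of a Frobenius covariance bound into our guarantee needs error $\gamma=\Theta(\varepsilon\rho/\sqrt r)$ times the total variance. The bounds stated for ASM then give $O(r^3(\varepsilon\rho)^{-6}\log^2n)$ words per flow. Inner-product sketches of size $\gamma^{-2}$ [7], [8] give $r/(\varepsilon\rho)^2$ words before any cost of expiry is counted. Our bound is $O(\frac r{\varepsilon^2\rho}+\frac{\log n}{\varepsilon\rho})$ words.

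Sliding-window matrix sketches [4], [10] and sketches for anomaly scores [6] read entire rows. Lower bounds for distributed PCA and covariance estimation [11], [12] concern data that do not expire. Huang et al. [5] let monitors report when a local filter is violated. Theorem 3 covers such protocols.

Several of our tools are borrowed. Buckets at geometric scales come from exponential and variance histograms [13], [14]. Correcting a window boundary with progressively shorter sketches is the difference-estimator idea of Woodruff and Zhou [15]. Feng et al. [16] combined it with rounding to obtain nearly tight bounds for the frequency moments of one stream, and Theorem 4 adapts their method of hiding information in time stamps. Constant-bit rounding of projections appears in [17], and the use of two independent roundings in [18]. Both lower bounds use the chain-rule argument for augmented indexing (see [19]). Our additions are a boundary identity for columns whose buckets are not aligned, and hard traffic that is revealed by any nearly optimal subspace while looking ordinary to each monitor.

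Sec. 2 defines the problem. Sec. 3 presents and analyzes the algorithm, and Sec. 4 proves the lower bounds. Secs. 5 and 6 discuss consequences and open questions.

## 2 PROBLEM DEFINITION

### 2.1 Background

In each time interval, monitor $j$ reads an integer volume in $[0,\Delta]$. We assume $m,\Delta\le n^{O(1)}$. Let $Y$ be the $n\times m$ matrix of the last $n$ volumes with its column means subtracted. Write $V=Y^TY$, and let $\eta_1\ge\eta_2\ge\cdots$ be the singular values of $Y$.

Throughout, $P$ is an orthogonal projector of rank $r$ on $\mathbb R^m$. The anomaly distance is $d_P(y)=\|(I-P)y\|$. Summing its square over the rows of $Y$ gives the residual
$$\operatorname{res}(P)=\operatorname{tr}((I-P)V),\qquad \mathrm{OPT}=\min_P\operatorname{res}(P)=\sum_{j>r}\eta_j^2 .$$

### 2.2 Relative-Error Detection

In any interval, a monitor or the NOC may call a *round*, in which all parties exchange arbitrary messages. A protocol has *$\kappa$ rounds*, for an integer $\kappa$, if on every input the expected number of rounds in any $n$ consecutive intervals is at most $\kappa$. It is *silent* if $\kappa=0$.

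At a query time $t\ge n$, which is not announced in advance, the NOC collects the monitors' states. This collection is not counted as a round.

**Definition 1:** A protocol is an *$(r,\varepsilon,\rho)$-detector* if, for every fixed input and query time with $\mathrm{OPT}\ge\rho\operatorname{tr}V$, the NOC outputs a projector $P$ with $\operatorname{res}(P)\le(1+\varepsilon)\mathrm{OPT}$ with probability at least $2/3$.

### 2.3 Objective of this research

We want to minimize the number of bits that a monitor retains between intervals. The lower bounds give the parties free clocks and random tapes, and give the NOC unlimited memory. The upper bound counts the shared seed and the working space. The letters $c,C$ denote positive constants.

## 3 BOUNDARY SKETCH METHOD (BSM)

BSM is silent. It first sketches an interval slightly longer than the window, and then subtracts the expired part using shorter sketches.

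### 3.1 Algorithm

Let $0<\varepsilon,\rho\le1$. We assume $r/(\varepsilon^2\rho)\le n$, since otherwise the whole window fits in the claimed space. A new instance starts every $n$ intervals and lives for $2n$ intervals. It therefore suffices to treat one instance and a window $(s,t]$ with $0\le s<n$ and $t=s+n$.

For a large constant $c_0$, put
$$l=\lceil c_0r/\varepsilon^2\rceil,\qquad Q=2+\lceil8/\rho\rceil,\qquad L=\lceil\log_4(c_0/\varepsilon)\rceil,$$
$$l_d=\lceil l/8^d\rceil,\qquad Q_d=4^{d+1}Q\qquad(0\le d\le L).$$
All parties share an $l\times2n$ matrix $R$ of $C(r+\log n)$-wise independent uniform signs. Its first $l'$ rows form $R_{l'}$. Vectors indexed by time are padded with zeros to length $2n$.

#### 3.1.1 Variance Buckets

Consider one flow $x$. For an interval $J$ with mean $\mu(J)$, let $x^J=(x-\mu(J))1_J$, and call $\|x^J\|^2$ the variance of $J$.

For each integer *level* $h$ from $-L$ to $\lceil\log_4(2n\Delta^2)\rceil$, the monitor divides time greedily into buckets. It opens a new bucket whenever the next volume would raise the variance of the current one above $4^h$. Different levels need not be nested. On each level, buckets have *ranks* $1,2,\dots$, starting from the newest.

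#### 3.1.2 Sketch Computation

Write $x_{\le a}=x1_{(0,a]}$ and $z(a)=Rx_{\le a}$. The monitor keeps the current time, sum, sum of squares and $z(t)$ exactly. When a bucket $(a,b]$ opens on level $h$, the monitor records:

- $a$, $\sum_{i\le a}x_i$ and $\sum_{i\le a}x_i^2$;
- two independent roundings $\tilde z_1(a),\tilde z_2(a)$ of $z(a)$, in which each coordinate is rounded without bias to a neighboring multiple of $2^h$, using fresh private coins.

A record of rank $q$ is deleted when $q>Q_L$. Otherwise it retains the first $l_d$ coordinates of each rounding, where $d$ is least with $q\le Q_d$. Theorem 1 explains how the coordinates are encoded.

#### 3.1.3 Boundary Correction

For each flow, the NOC finds the least $h\ge-1$ such that at most $Q$ buckets of level $h$ meet the window. Let $y=x^{(s,t]}$ be the flow's column of $Y$, and let $\mu$ be its window mean.

Suppose first that $h\ge0$. For $0\le d\le L$, let $(a_d,b_d]$ be the bucket of level $h-d$ containing $s+1$, and let $\mu_d$ be its mean. Its expired and live parts are
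$$e_d=(x-\mu_d)1_{(a_d,s]},\qquad f_d=(x-\mu_d)1_{(s,b_d]}.$$
The NOC estimates $\mu$ by
$$\hat\mu=\frac1n\Big(\sum_{a_L<i\le t}x_i-(s-a_L)\mu_L\Big).$$
Put $g=(\mu-\hat\mu)1_{(s,t]}$. In each of the vectors
$$y+g+e_0,\qquad e_d+f_d,\qquad e_{d+1}+f_d\qquad(0\le d<L),\tag{1}$$
the unknown prefix $x_{\le s}$ cancels. Each has the form $x_{\le b}-x_{\le a}-u$, where $u$ is a known step function, $a$ is the start of a bucket, and $b$ is the start of a bucket or equals $t$.

The NOC thus obtains two noisy sketches $\tilde z_i(b)-\tilde z_i(a)-Ru$, $i=1,2$, of each vector, using the exact $z(t)$ when $b=t$. It takes $l$ coordinates for the first vector in (1), and $l_{d+1}$ for the other two.

If $h=-1$, the buckets of that level are constant, because a nonconstant integer sequence has variance at least $1/2$. The NOC then knows $y$. It sets $e_d=f_d=g=0$ and uses exact sketches.

#### 3.1.4 Principal Component Analysis

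Collect the vectors $e_d,f_d,g$ of all flows as the columns of $E_d,F_d,G$, and put
$$A=Y+G+E_0,\qquad M_d=E_d+F_d,\qquad M'_d=E_{d+1}+F_d.$$
For a matrix $M$ with noisy sketches $Z_1,Z_2$ of length $l'$, let $\Gamma(M)=(Z_1^TZ_2+Z_2^TZ_1)/(2l')$. The NOC computes
$$\hat V=\Gamma(A)-\sum_{d=0}^{L-1}\big(\Gamma(M_d)-\Gamma(M'_d)\big).\tag{2}$$
It outputs the projector $\hat P$ onto the eigenvectors of the $r$ largest eigenvalues of $\hat V$.

### 3.2 Detection Example

The side on which a boundary is rounded matters. Suppose two centered flows have unit norm and their first row in the window is $(\sqrt\gamma,1/2)$. If the first monitor drops its entry, it loses only $\gamma$ of its variance, but the covariance changes by $\sqrt\gamma/2$. If instead both monitors retain expired entries of squared norm $\gamma$, the covariance changes by at most $\gamma$, because expired entries are multiplied only by expired entries. BSM therefore approaches the boundary from the expired side.

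### 3.3 Computation Complexity

**Lemma 1:** All sketch coordinates used in Sec. 3.1.3 are available. If the chosen level satisfies $h\ge0$, then $4^h\le\rho\|y\|^2$.

*Proof:* Suppose an interval of variance $W$ meets $q$ buckets of level $h'$. Pair the second with the third, the fourth with the fifth, and so on. Within the interval, each pair contains a full bucket and the next volume, so it has variance above $4^{h'}$. Variance is superadditive over disjoint subintervals, and hence
$$q\le2+2W/4^{h'}.\tag{3}$$
If $h\ge0$, more than $Q$ buckets of level $h-1$ meet the window. Then (3) gives $4^h\le8\|y\|^2/(Q-2)\le\rho\|y\|^2$.

Applying (3) to each bucket of level $h$ shows that at most $Q(2+2\cdot4^d)\le Q_d$ buckets of level $h-d$ meet the window. Each of them retains at least $l_d$ coordinates. □

**Lemma 2:** Each of the following holds with probability at least $0.99$.

(a) For all flows, intervals $J$ and $d\le L$, we have $\|R_{l_d}x^J\|^2\le C(l_d+\log n)\|x^J\|^2$.

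(b) For a fixed $U$ with $r$ orthonormal columns, $\|U^TR^TRU/l-I\|_2\le C\sqrt{r/l}$.

*Proof:* For fully independent signs and a unit vector $v$, Bernstein's inequality for subexponential variables [20] gives
$$\Big(\mathbb E\,\big|\|R_{l'}v\|^2/l'-1\big|^p\Big)^{1/p}\le C\big(\sqrt{p/l'}+p/l'\big).$$
For even $p$, the left side is unchanged under $2p$-wise independence. For (a), take $p=\Theta(\log n)$ and apply Markov's inequality and a union bound. For (b), take $p=\Theta(r)$ and apply them on a $1/4$-net, of size at most $9^r$, of the unit sphere of $\mathbb R^r$. □

**Theorem 1:** BSM can be implemented in $O(\frac r{\varepsilon^2\rho}\log n+\frac1{\varepsilon\rho}\log^2n)$ bits per monitor. The probability that a given instance overflows this space at any monitor is at most $0.01$.

*Proof:* We encode each level from the newest record to the oldest. For a bucket $J=(a,b]$, predict $\tilde z_i(a)$ by $\tilde z_i(b)-\mu(J)R1_J$, using $z(t)$ for the newest bucket. The newer record has at least as many coordinates, so the prediction is available.

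Round the prediction down to the grid $2^h\mathbb Z$. In coordinate $k$ it is then wrong by at most $2^{-h}|(Rx^J)_k|+3$ grid steps. Store this correction in signed unary. Since $\|x^J\|^2\le4^h$ and $|w|\le1+w^2$, Lemma 2(a) shows that a record of length $l_d$ takes $O(l_d+\log n)$ bits at all times, including its three counters. One level therefore takes
$$O\Big(\sum_{d=0}^LQ_d(l_d+\log n)\Big)=O(Ql+Q_L\log n)$$
bits, and there are $O(\log n)$ levels.

An update re-encodes the newest record without loss, possibly creates another, and truncates older ones. Stored values are never rounded again. The exact sketch and working space take $O(l\log n)$ bits, and the seed takes $O((r+\log n)\log n)$ bits. An instance that exceeds its allowance halts. □

### 3.4 Error Bound Analysis

Write $\beta=\rho\operatorname{tr}V$. By Lemma 1,
$$\|E_d\|_F^2+\|F_d\|_F^2\le4^{-d}\beta.\tag{4}$$
We first evaluate (2) without sketching error.

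**Lemma 3:** We have
$$A^TA-\sum_{d<L}\big(M_d^TM_d-M_d'^TM'_d\big)=V+G^TG+E_L^TE_L,$$
and $\|G\|_F^2+\|E_L\|_F^2\le2\cdot4^{-L}\beta$.

*Proof:* Every $E_d$ is supported on times up to $s$, while $Y$, $G$ and every $F_d$ are supported after $s$. This is so even though different flows have different buckets. Also $Y^TG=0$, since the columns of $Y$ sum to zero and those of $G$ are constant on the window. Hence
$$A^TA=V+G^TG+E_0^TE_0,\qquad M_d^TM_d-M_d'^TM_d'=E_d^TE_d-E_{d+1}^TE_{d+1},$$
and the sum telescopes. Finally $n(\hat\mu-\mu)=\langle\mathbf1,e_L\rangle$, so $\|g\|^2\le(s/n)\|e_L\|^2\le\|e_L\|^2$. Now apply (4). □

The next lemma extends the projection-cost argument of [3] to coarsely rounded sketches.

**Lemma 4:** Let $M$ be fixed and $Z_i=R_{l'}M+N_i$ for $i=1,2$. Suppose that, given $R$, all entries of $N_1,N_2$ are independent with mean zero, and those in column $j$ have variance at most a fixed $\sigma_j^2$. Put $\sigma^2=\sum_j\sigma_j^2$ and $\operatorname{err}(P)=\operatorname{tr}((I-P)(\Gamma(M)-M^TM))$.

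(a) $\mathbb E\sup_P|\operatorname{err}(P)|\le C\sqrt{r/l'}\,(\|M\|_F^2+\sigma^2)$.

(b) If $l'=l$, then with probability at least $0.9$, every $P$ satisfies
$$|\operatorname{err}(P)|\le C\sqrt{r/l}\,\big(\|M(I-P)\|_F^2+\sigma^2\big).$$

*Proof:* Let $D=Z_1^TZ_2/l'-M^TM$, so that $\operatorname{err}(P)=\operatorname{tr}((I-P)D)$. Let $w_j$ be $\sigma_j^2$ plus the squared norm of column $j$ of $M$.

Entry $(j,k)$ of $Z_1^TZ_2/l'$ is an average of $l'$ terms. By conditioning on $R$ and then using 4-wise independence, these terms are uncorrelated, have mean $(M^TM)_{jk}$, and have second moment at most $3w_jw_k$. Thus $\mathbb ED_{jk}^2\le3w_jw_k/l'$. Both $\mathbb E|\operatorname{tr}D|$ and $\mathbb E\|D\|_F$ are therefore at most $\sqrt{3/l'}\sum_jw_j$. Since $|\operatorname{err}(P)|\le|\operatorname{tr}D|+\sqrt r\|D\|_F$, this proves (a).

For (b), let $U$ hold the top $r$ left singular vectors of $M$. Put
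$$M_\perp=M-UU^TM,\qquad Z_i^\perp=RM_\perp+N_i,\qquad T=U^TM(I-P).$$
Expanding gives
$$\begin{aligned}\operatorname{err}(P)={}&\big\langle T,(U^TR^TRU/l-I)T\big\rangle+\sum_{i=1}^2\big\langle T,U^TR^TZ_i^\perp/l\big\rangle\\&+\operatorname{tr}\big((I-P)(Z_1^{\perp T}Z_2^\perp/l-M_\perp^TM_\perp)\big).\end{aligned}$$
Let $w=\|M_\perp\|_F^2+\sigma^2$. Lemma 2(b) bounds the first term, and part (a) bounds the last. Since $U^TM_\perp=0$, the same second-moment calculation gives $\mathbb E\|U^TR^TZ_i^\perp/l\|_F^2\le3rw/l$. By Markov's inequality, with probability at least $0.9$, for all $P$,
$$|\operatorname{err}(P)|\le C\sqrt{r/l}\,\big(\|T\|_F^2+\|T\|_F\sqrt w+w\big).$$
Both $\|T\|_F$ and $\|M_\perp\|_F$ are at most $\|M(I-P)\|_F$, which proves (b). □

**Theorem 2:** For every fixed input and query time, with probability at least $2/3$,
$$\big|\operatorname{tr}((I-P)\hat V)-\operatorname{res}(P)\big|\le\frac\varepsilon5\big(\operatorname{res}(P)+\rho\operatorname{tr}V\big)\quad\text{for all }P.\tag{5}$$
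In particular, BSM is a silent $(r,\varepsilon,\rho)$-detector.

*Proof:* We analyze the algorithm without its space limit and add the overflow probability at the end. The buckets depend only on the data, so $A,M_d,M_d'$ are fixed matrices. Each noise entry combines at most two independent rounding errors. By Lemma 1, Lemma 4 applies with $\sigma^2\le\beta$ for $A$, and with $\sigma^2\le4^{-d}\beta$ for $M_d$ and $M'_d$.

The formula for $A^TA$ gives $\|A(I-P)\|_F^2\le\operatorname{res}(P)+2\beta$. So, with probability at least $0.9$, the error from $\Gamma(A)$ is at most $C\sqrt{r/l}\,(\operatorname{res}(P)+\beta)$ for all $P$.

By (4) and Lemma 4(a), the expected supremum of the total error from the other terms is at most
$$C\beta\sum_{d<L}4^{-d}\sqrt{r8^{d+1}/l}\le C'\beta\sqrt{r/l}.$$
With probability at least $0.9$, that error is at most ten times this bound. Lemma 3 adds at most $2\cdot4^{-L}\beta$. For large $c_0$ we obtain (5), with failure probability at most $0.21$ including overflow.

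If $\beta\le\mathrm{OPT}$, apply (5) to $\hat P$ and to an optimal projector. This gives $(1-\varepsilon/5)\operatorname{res}(\hat P)\le(1+3\varepsilon/5)\mathrm{OPT}$, so $\operatorname{res}(\hat P)\le(1+\varepsilon)\mathrm{OPT}$. □

With a spectral gap, the anomaly distances themselves have small relative error in mean square.

**Corollary 1:** Let $P^*$ be optimal and $\eta_r>\eta_{r+1}$. If $\operatorname{res}(\hat P)\le(1+\varepsilon)\mathrm{OPT}$, then the rows $y_i$ of $Y$ satisfy
$$\sum_i\big(d_{\hat P}(y_i)-d_{P^*}(y_i)\big)^2\le\varepsilon\,\frac{\eta_r^2+\eta_{r+1}^2}{\eta_r^2-\eta_{r+1}^2}\sum_id_{P^*}(y_i)^2.$$

*Proof:* For the principal components $v_j$, put $p_j=\|\hat Pv_j\|^2$. Let $a=\sum_{j\le r}\eta_j^2(1-p_j)$ and $b=\sum_{j>r}\eta_j^2p_j$. The left side is at most $\|Y(\hat P-P^*)\|_F^2=a+b$, while $a-b\le\varepsilon\,\mathrm{OPT}$. Since $\sum_jp_j=r$, we have $b\le a\,\eta_{r+1}^2/\eta_r^2$, and the claim follows. □

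## 4 MEMORY LOWER BOUNDS

Throughout this section,
$$r\ge3,\qquad m\ge2r,\qquad\varepsilon\le10^{-4},\qquad\rho\le1/20,\qquad r/\varepsilon^2\le n\le\Delta.\tag{6}$$
To *play a row* $v$ means to give the flows the volumes $\lfloor\Delta/2\rfloor+v$ and then $\lfloor\Delta/2\rfloor-v$. Unspecified entries are zero. Each queried window begins at the start of a row and is filled out with zero rows, so $V=2\sum vv^T$ over its rows.

Both constructions are divided into *stages*. All rows of a stage are multiplied by its *amplitude*, which halves from each stage to the next and is 1 in the last. With at most $\lceil\frac12\log_2n\rceil$ stages, all volumes below lie in $[0,\Delta]$. If the window starts in a stage of amplitude $a$, we play *padding* rows at amplitude $a$ after the last stage, and we divide $V$ by $2a^2$ in the analysis. Mutual information is denoted by $\mathsf I$.

### 4.1 The Cost of the Sketches

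#### 4.1.1 Traffic Construction

Let $k=\lfloor r/3\rfloor$ and $b=\lfloor\sqrt k/(100\varepsilon)\rfloor$, so that $b\ge60\sqrt k$. We use four groups of $k$ flows, in this order: *targets*, their *twins*, *probes*, and their twins. There are also $r-3k\le2$ spare flows.

An *epoch* has $n_3$ stages, each stage has $n_2$ frames, and each frame has $n_1$ blocks of $k$ rows. Its length is $T=2kn_1n_2n_3$. We require
$$n_1\le b^2/k,\qquad n_2\le\frac1{10\rho},\qquad n_3\le\lceil\tfrac12\log_2n\rceil,\qquad T\le\frac n{100(\kappa+1)}.\tag{7}$$
Block $i$ is
$$\big(X_i,\ X_i',\ b\zeta_iI_k,\ b\zeta_i'I_k\big).$$
The $X_i$ are independent uniform $k\times k$ sign matrices. Independently in each frame, one uniformly chosen block has a uniform sign $\zeta_i$, and the other blocks have $\zeta_i=0$.

In a *reference epoch*, $X'=X$ and $\zeta'=\zeta$.

In a *test epoch*, we choose a uniform frame and let $i^*$ be its block with $\zeta_{i^*}\ne0$. We set $X'_i=X_i$ for $i>i^*$ and draw $X_i'$ afresh for $i\le i^*$. We obtain $\zeta'$ from $\zeta$ by reversing the sign at $i^*$. Note that $i^*$ is uniform over all blocks and independent of $X$.

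**Lemma 5:** For any protocol with $\kappa$ rounds, there is a number of initial reference epochs after which a test epoch contains no round with probability at least $0.98$.

*Proof:* At least $100(\kappa+1)$ independent reference epochs fit into $n$ intervals. One of them therefore contains a round with probability at most $0.01$. Replace that one by a test epoch.

Divide the parties into the twins and all the others, including the NOC. Call a side *quiet* if none of its members would call a round during this epoch when left uninterrupted. This event depends only on the earlier history, the random tapes, and that side's input. In a test epoch, $(X,\zeta)$ and $(X',\zeta')$ each have their reference distribution. Each side is thus quiet with probability at least $0.99$, and if both are quiet there is no round. □

The queried window starts at block $i^*$. After the test epoch we play this padding:

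- the block $(0,-X'_{i^*},b\zeta_{i^*}I_k,-b\zeta_{i^*}I_k)$;
- two copies each of $(bI_k,-bI_k,0,0)$, $(bI_k,bI_k,0,0)$ and $(0,0,bI_k,bI_k)$;
- for each spare flow, a row with the single entry $2b$.

The padding takes at most $6r$ intervals, so it fits in the window.

#### 4.1.2 Lower Bound Analysis

Write $X_*=X_{i^*}$, and define the $k\times k$ matrix
$$K(P)=\zeta_{i^*}\,(0,0,I_k,-I_k)\,P\,(I_k,0,0,0)^T.$$
It satisfies $\|K(P)\|_F^2\le2k$. Let $\|\cdot\|_{S_1}$ denote the sum of singular values.

**Lemma 6:** Every such window has $\mathrm{OPT}\ge\rho\operatorname{tr}V$. If $\operatorname{res}(P)\le(1+\varepsilon)\mathrm{OPT}$, then
$$2\langle X_*,K(P)\rangle\ge\|X_*\|_{S_1}-k^{3/2}/10.$$

*Proof:* Let $\mathcal S$ be spanned by the spare flows and the sums of each flow with its twin, so $\dim\mathcal S=r-k$. The differences have the orthonormal bases
$$D_1=(I_k,-I_k,0,0)^T/\sqrt2,\qquad D_2=(0,0,I_k,-I_k)^T/\sqrt2.$$
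All rows of the epoch after block $i^*$ lie in $\mathcal S$.

Erase $X_*$ and $\pm X'_{i^*}$ from block $i^*$ and from the first padding block. The erased entries form a matrix $U$ with $\|U\|_F^2=3k^2$. The Gram matrix $V_0$ of what remains is block diagonal. It is at least $4b^2I$ on $\mathcal S$, equals $4b^2I$ on the $2k$ difference directions, and vanishes elsewhere. Its optimal residual is therefore $4b^2k$.

The Frobenius distance of a matrix from the matrices of rank at most $r$ is 1-Lipschitz. Hence $|\sqrt{\mathrm{OPT}}-2b\sqrt k|\le\sqrt3k$, and
$$3b^2k\le\mathrm{OPT}\le5b^2k.$$
A frame has squared norm at most $4b^2k$ times its squared amplitude, and the padding contributes at most $23b^2k$. So $\operatorname{tr}V\le(\frac{16}3n_2+23)b^2k\le30n_2b^2k$. With (7), this proves the first claim.

The cross terms between $X'_{i^*}$ and the probe pairs cancel, which gives
$$\operatorname{tr}(PV)=\operatorname{tr}(PV_0)+2b\langle X_*,K(P)\rangle+\|UP\|_F^2.\tag{8}$$
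Choose an orthogonal matrix $O$ with $\langle X_*,O\rangle=\|X_*\|_{S_1}$. Let $P^\circ$ project onto the span of $\mathcal S$ and the columns of $D_1+\zeta_{i^*}D_2O$. Then $P^\circ$ maximizes $\operatorname{tr}(PV_0)$, and $K(P^\circ)=O/2$.

A nearly optimal $P$ has $\operatorname{tr}(PV)\ge\operatorname{tr}(P^\circ V)-5\varepsilon b^2k$. By (8),
$$2\langle X_*,K(P)\rangle\ge\|X_*\|_{S_1}-5\varepsilon bk-3k^2/b.$$
Each subtracted term is at most $k^{3/2}/20$. □

**Theorem 3:** Assume (6) and $\kappa+1\le n/(100r)$. In any $(r,\varepsilon,\rho)$-detector with $\kappa$ rounds, every set of $\lfloor r/3\rfloor$ monitors has average memory
$$\Omega\left(\min\left\{\frac r{\varepsilon^2\rho}\log n,\ \frac n{\kappa+1}\right\}\right).$$
For $\rho=0$, the first term is read as infinity.

*Proof:* Take the given monitors as the targets, and let $S$ be their total memory. Let $\omega$ consist of all random tapes and the input before the test epoch of Lemma 5. Let $\mathcal M$ be the targets' states at the end of that epoch when they run uninterrupted, with a fixed default if one of them would call a round. Then $\mathcal M$ is a function of $(X,\omega)$.

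Put $\Xi=(\omega,\zeta,i^*,X')$. It is independent of $X_*$ and determines both the padding and the inputs of all other monitors. If the epoch has no round, the output is therefore determined by $(\mathcal M,\Xi)$. So some projector $\tilde P(\mathcal M,\Xi)$ equals the output with probability at least $0.98$. With $N=n_1n_2n_3$, the chain rule gives
$$\mathsf I(X_*;K(\tilde P))\le\mathsf I(X_*;\mathcal M\mid\Xi)=\frac1N\sum_{i=1}^N\mathsf I(X_i;\mathcal M\mid\omega,X_{>i})\le\frac SN.\tag{9}$$

Hölder's inequality gives $\|X_*\|_{S_1}\ge\|X_*\|_F^3/\|X_*^TX_*\|_F$, and $\mathbb E\|X_*^TX_*\|_F^2\le2k^3$. Hence $\|X_*\|_{S_1}\ge k^{3/2}/8$ with probability at least $31/32$. By Lemma 6, the event
$$\langle X_*,K(\tilde P)\rangle\ge k^{3/2}/80$$
has probability at least $2/3-0.02-1/32>0.6$.

If $X_*$ and $K(\tilde P)$ were independent, symmetry and Hoeffding's inequality would bound this probability by $q=\min\{1/2,e^{-k^2/25600}\}$. By data processing, the left side of (9) is at least the binary relative entropy $\operatorname{kl}(0.6\|q)\ge ck^2$. Thus $S/k\ge ckN=cT/2$.

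Finally, start from $n_1=n_2=n_3=1$ and increase these numbers one unit at a time while (7) holds. Each step at most doubles $T$. We end with $T=\Omega(\min\{r\varepsilon^{-2}\rho^{-1}\log n,\ n/(\kappa+1)\})$. □

### 4.2 The Cost of the Time Stamps

**Theorem 4:** Assume (6) and $r/(\varepsilon\rho)\le n^{0.9}$. In any silent $(r,\varepsilon,\rho)$-detector, every set of $\lfloor r/2\rfloor$ monitors has average memory $\Omega(\frac1{\varepsilon\rho}\log^2n)$.

*Proof:* Now let $k=\lfloor r/2\rfloor$. Use the given monitors as targets, together with $k$ twins, $k$ probes, and one spare flow if $r$ is odd. Let $\nu$ be the largest odd integer at most $1/(40\varepsilon)$, and let $p=\lceil0.05\log_2n\rceil$.

There are $\lceil\frac12\log_2n\rceil$ stages of $M=\lfloor\nu/(24\rho)\rfloor$ blocks each, and $N$ blocks in all. A block has $2^p$ slots of $k$ rows, indexed in time order by $\{0,1\}^p$. In block $i$, target $j$ has a single nonzero entry, equal to 2, in row $j$ of slot $\xi_{ij}$. The stages take at most $n/2$ intervals.

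Choose uniformly a block $i^*$, a position $e\le p$, and a prefix $\pi\in\{0,1\}^{e-1}$. All the strings $\xi_{i^*j}$ begin with $\pi$. All remaining bits of all the $\xi_{ij}$ are independent and uniform. Let $\chi_j$ be bit $e$ of $\xi_{i^*j}$.

The window starts at slot $\pi10\cdots0$ of block $i^*$. It contains the entry of target $j$ in that block exactly when $\chi_j=1$. Each twin is zero through block $i^*$ and copies its target in later blocks.

For each triple of target, twin and probe, the padding consists of $\nu$ rows $(1,1,0)$, $(\nu-1)/2$ rows $(1,-1,0)$, and $\nu$ rows $(0,0,1)$. The spare flow gets $\nu$ unit rows. The padding takes at most $n/2$ intervals.

Let $\sigma_j,\delta_j$ be the unit sum and difference vectors of target $j$ and its twin. The matrix $H=V-\nu I$ is block diagonal. It is zero on the probes and the spare flow, and equals $-\nu I$ on unused flows. On $(\sigma_j,\delta_j)$ it equals
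$$\begin{pmatrix}\lambda_j&0\\0&-1\end{pmatrix}+2\chi_j\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\lambda_j\ge\nu\ge7.$$
When $\chi_j=1$, this block is at least $\frac12I$.

Thus $V$ has $r+k$ nonzero eigenvalues, all at least $\nu-1$, and at least $k$ of them equal $\nu$. It follows that $k(\nu-1)\le\mathrm{OPT}\le k\nu$. Since $\operatorname{tr}V\le k(11M+5\nu)$, we have $\mathrm{OPT}\ge\rho\operatorname{tr}V$.

The matrix $H$ has at most $r$ positive eigenvalues and at least $r$ nonnegative ones. Writing $H=H_+-H_-$ for its positive and negative parts, we get
$$\operatorname{res}(P)-\mathrm{OPT}=\operatorname{tr}((I-P)H_+)+\operatorname{tr}(PH_-)\ge\frac12\sum_j\big|\delta_j^TP\delta_j-\chi_j\big|.$$
For a correct output the left side is at most $k/40$. Rounding $\delta_j^TP\delta_j$ to a bit $\hat\chi_j$ then makes at most $k/10$ errors. The error probability averaged over $j$ is therefore at most $0.4$.

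Let $\mathcal M_j$ be the state of target $j$ after the last stage, of size $S_j$, and let $\omega$ be the random tapes. The $Np$ bits of this target's input are uniform and independent of $(i^*,e)$. Given $(i^*,e,\pi)$, they are independent of the other targets' inputs. The output depends on them only through $\mathcal M_j$, $\pi$ and the blocks after $i^*$. Hence
$$\mathsf I(\chi_j;\hat\chi_j)\le\frac1{Np}\sum_{i,e}\mathsf I\big(\xi_{ij}(e);\mathcal M_j\mid\omega,\ \xi_{ij}(1),\dots,\xi_{ij}(e-1),\ \xi_{>i,j}\big)\le\frac{S_j}{Np}.$$
By Fano's inequality and concavity of entropy, the average of the left side over $j$ is at least a positive constant. Since $Np=\Omega(\frac1{\varepsilon\rho}\log^2n)$, the theorem follows. □

Theorems 1–4 together give the bound stated in the abstract.

**Corollary 2:** Under (6) and $r/(\varepsilon^2\rho)\le n^{0.9}$, the optimal memory per monitor of a silent $(r,\varepsilon,\rho)$-detector is
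$$\Theta\left(\frac r{\varepsilon^2\rho}\log n+\frac1{\varepsilon\rho}\log^2n\right)$$
bits. The lower bound applies to all but fewer than $r$ of the monitors.

## 5 DISCUSSIONS

With $\kappa\ge1$ rounds, a monitor can buffer $\lceil n/\kappa\rceil$ volumes and forward them. With none, it can store the window. Under the assumptions of Theorem 3, the better of this strategy and BSM is within a factor $O(\log n)$ of the optimal memory. Local triggers cannot do much better, because the event that matters in Sec. 4.1 is a change in the relation between flows. Until the test epoch ends, the traffic at each monitor has its usual distribution.

The hard windows have a known mean, so centering is not the source of the difficulty. After that mean is subtracted, the single-site algorithm of [4] applies to them with no dependence on $\rho$.

The results have limits. The lower bounds concern worst-case traffic, the constants are not optimized, and we report no experiments. At the optimal space bound, an update recomputes $R1_J$ from the seed and takes time polynomial in $n$. Storing this vector for the newest bucket of each level avoids the recomputation at a cost of $O(r\varepsilon^{-2}\log^2n)$ further bits. This leaves the space bound unchanged when $\rho\le1/\log n$.

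## 6 CONCLUSION AND FUTURE WORK

We determined, in the stated parameter range, the memory that silent monitors need for relative-error PCA over a sliding window. It grows inversely with the residual fraction, so the guarantee is most expensive when the low-dimensional model fits best. Two questions remain. BSM can be run separately for each flow of a monitor that sees many flows, but we do not know how much joint encoding can save at relative error. We also leave open the logarithmic gap for protocols with rounds.
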